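\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\def\E{{\bf E}}
\def\V{{\bf Var}}
\def\I{{\bf 1}}
\def\de{{\rm d}}
\def\HH{\mathbb H}
\def\OO{\mathcal O}
\def\re{{\rm Re}\,}
\numberwithin{equation}{section}
\title{Efficient estimation for the telegraph process\\ observed at arbitrary times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A telegraph process with speed $v$ and unknown switching rate $\lambda$ is observed at deterministic times with arbitrary steps $h_1,\dots,h_n$. We show that the exact log-likelihood is concave in $\lambda$. The maximum likelihood estimator satisfies a Berry--Esseen bound of the optimal order $\{\sum_i(1-e^{-\lambda h_i})\}^{-1/2}$, with a constant independent of $\lambda$ and of the grid. It is asymptotically efficient whenever $\sum_i\min(h_i,1)\to\infty$, and otherwise no consistent estimator exists. Finally, we let $v$ be unknown and take equal steps $\Delta_n$. Consistent estimation is then possible if and only if $n\Delta_n\to\infty$ and $\Delta_n/\sqrt n\to0$. As $\lambda\Delta_n$ passes $\log n$, the optimal variance changes from $2\lambda^2/n$ to $16\lambda^4\Delta_n^2/(7n)$, and a single estimator attains both.

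\medskip
\noindent{\bf key words:} telegraph process, irregular sampling, exact likelihood, local asymptotic normality, Berry--Esseen bound.
\end{abstract}

\section{Introduction}
In the model of Goldstein (1951) and Kac (1974), a particle travels along a line at speed $v$ and reverses its direction at the events of a Poisson process $N$ of rate $\lambda>0$. Its position is the telegraph process
\begin{equation}
X(t)=\int_0^tV(s)\,\de s,\qquad V(t)=V(0)(-1)^{N(t)},
\end{equation}
where $V(0)$ is uniform on $\{-v,v\}$ and independent of $N$. For the law of $X(t)$ see Orsingher (1990).

Estimation of $\lambda$ from positions recorded with a constant step $\Delta_n$ was taken up by De Gregorio and Iacus (2008). Iacus and Yoshida (2009, Theorem 4.1) found an estimator that attains the continuous-record variance when $\Delta_n\to0$ and $n\Delta_n\to\infty$. This is the result we improve. In the same regime, De Gregorio (2009) treated planar motions and De Gregorio and Iacus (2011) change points. For noisy data, B\"auerle {\it et al.} (2014) derived exact filters, Khasminskii and Kutoyants (2018) gave an efficient estimator in continuous time, and Ceccarelli {\it et al.} (2025) used approximate likelihoods.

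When the step is fixed, the increments form a hidden Markov model, and asymptotic normality of maximum likelihood is a result of a familiar kind (Bickel {\it et al.}, 1998). That theory concerns a fixed transition kernel, whereas here the steps may tend to zero and to infinity within one sample. Efficiency across time scales was studied by Duval and Hoffmann (2011) for a compound Poisson process with equal steps. Duval (2014) showed that the parameters of such processes can cease to be estimable when the step is large. In both papers the increments are independent.

Our purpose is to remove all restrictions on the deterministic times $0=t_0<\dots<t_n=T$, which may change with $n$. Put
\begin{equation}
h_i=t_i-t_{i-1},\qquad k_i=1-e^{-\lambda h_i},\qquad K=\sum_{i=1}^nk_i .
\end{equation}
The main result, Theorem \ref{main}, states that the standardized maximum likelihood estimator is within $C/\sqrt K$ of the normal law, with $C$ absolute. It also states that this estimator is efficient for every sequence of grids on which consistent estimation is possible.

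Section \ref{lik} proves the concavity of the log-likelihood. Section \ref{prev} recalls earlier estimators and measures the loss of efficiency of the Iacus--Yoshida estimator. Section \ref{eff} contains the main theorem. The speed is known until Section \ref{speed}, where this assumption is dropped. Throughout, $C$ denotes absolute constants and $C_p$ constants depending only on $p$.

\section{Likelihood of the telegraph process}\label{lik}
Let $\eta_i=X(t_i)-X(t_{i-1})$ and define the statistics
$$
s_i=\frac{\eta_i}{vh_i},\qquad c_i=\sqrt{1-s_i^2},\qquad \chi_i=\I_{\{c_i>0\}},\qquad d_i=h_i(1-c_i),
$$
together with $m=\sum_i\chi_i$ and $D=\sum_id_i$. We also write $x_i=\lambda h_i$, $z_i=x_ic_i$, $\sigma_i=V(t_i)/v$ and $N_i=N(t_i)-N(t_{i-1})$. The pair
$$\xi_i=(\sigma_{i-1}s_i,N_i)$$
depends only on the Poisson events in $(t_{i-1},t_i]$. Hence $\sigma_0,\xi_1,\dots,\xi_n$ are independent. Almost surely $\chi_i=\I_{\{N_i\ge1\}}$, so $\E m=K$.

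For $a_1<\dots<a_{2p}$ we have $\E\prod_jV(a_j)=v^{2p}\exp\{-2\lambda\sum_j(a_{2j}-a_{2j-1})\}$. Integration gives the first of the following bounds, and the second follows from it by symmetry and Chernoff's inequality:
\begin{equation}\label{mom}
\E s_i^{2p}\le(2p-1)!!\,x_i^{-p},\qquad P(|s_i|>b)\le2e^{-x_ib^2/2}.
\end{equation}

Given $N_i=k\ge1$, the fraction of time $(1+\sigma_{i-1}s_i)/2$ spent in the initial direction has the Beta$(\lfloor k/2\rfloor+1,\lceil k/2\rceil)$ law. Summing separately over odd and even $k$ gives the known density of $(s_i,\sigma_i)$ given $\sigma_{i-1}$. For $|s_i|<1$ it is the $(\sigma_{i-1},\sigma_i)$ entry of
\begin{equation}\label{M}
M_i=\frac{x_ie^{-x_i}}2\begin{pmatrix}r_iI_1(z_i)&I_0(z_i)\\ I_0(z_i)&I_1(z_i)/r_i\end{pmatrix},\qquad r_i=\sqrt{\frac{1+s_i}{1-s_i}},
\end{equation}
where $I_0,I_1$ are the modified Bessel functions. At the atoms $s_i=\pm1$ we put $M_i=e^{-x_i}{\rm diag}(\I_{\{s_i=1\}},\I_{\{s_i=-1\}})$. With ${\bf e}=(1,1)^\top$, the exact likelihood is
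\begin{equation}\label{L}
L(\lambda)=\tfrac12\,{\bf e}^\top M_1\cdots M_n{\bf e},\qquad \ell=\log L .
\end{equation}
We discard the null set of samples with $D=0$ or with $s_is_{i+1}=-1$ for some $i$. Then $L>0$. Changing the signs of all the $s_i$ leaves $L$ unchanged, so $L$ is a function of $\xi=(\xi_1,\dots,\xi_n)$.

The ratio $L(\lambda')/L(\lambda)$ is the conditional expectation of $(\lambda'/\lambda)^{N(T)}e^{-(\lambda'-\lambda)T}$ given the sample. This justifies differentiation under expectations, and it gives
\begin{equation}\label{score}
\lambda\ell'(\lambda)=\E_\lambda\{N(T)\mid s_1,\dots,s_n\}-\lambda T .
\end{equation}
The Fisher information for $\log\lambda$ is
$$J=J(\lambda)=\lambda^2\E_\lambda\ell'(\lambda)^2=-\lambda^2\E_\lambda\ell''(\lambda).$$

We need three lemmas to study $\ell$. The first concerns the ratio $R=I_1/I_0$, which lies in $(0,1)$ for $z>0$.

\begin{lemma}\label{bessel}
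For $z>0$ let $B=z^2R'(z)$ and $\delta=zR'(z)/R(z)$. Then
$$0<B\le\tfrac34,\qquad 0<\delta\le1,\qquad B+\delta+\delta^2\le2,\qquad \delta^2+2B\ge1,$$
$$-z^2\{\log(zI_0)\}''=1-B,\qquad -z^2\{\log(zI_1)\}''=B+\delta+\delta^2 .$$
Moreover $B\to1/2$ and $\delta\to0$ as $z\to\infty$.
\end{lemma}
\begin{proof}
Let $y=zR$, so that $\delta=B/y$, and let a dot denote $z\,\de/\de z$. The equation $R'=1-R/z-R^2$ gives $B=z^2-y-y^2$, and then
$$\dot y=y+B,\qquad \dot B=B+y-2yB,\qquad \dot\delta=1-2B-\delta^2 .$$
The two identities follow, since $z^2g''=\ddot g-\dot g$ for any $g$. As $z\to0$ we have $y\sim B\sim z^2/2$. At a zero of $B$ we would have $\dot B>0$, so $B$ stays positive. Thus $y$ is increasing, and
$$\frac{\de B}{\de y}=1-\frac{2yB}{y+B}.$$
Let $\bar B(y)=y-y^2/3$ for $y\le3/2$ and $\bar B(y)=3/4$ for $y\geq3/2$. Suppose that $B>\bar B$ at some point. In the first range $B>y/2$ there, and in the second $1/y+1/B<2$. In either case $\de B/\de y<\bar B'$. Since $B-\bar B$ starts from zero, we conclude that $B\le\bar B$ everywhere.

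Hence $B\le3/4$ and $\delta\le\max(1-y/3,1/2)$. So $B+\delta+\delta^2$ is at most $2-2y^2/9$ in the first range and at most $3/2$ in the second. Next, $F=\delta^2+2B-1$ starts from zero, and $\dot F=2y(\delta+\delta^2)-2(y+\delta)F$ is positive wherever $F\le0$. Thus $F\ge0$. The limits follow from the standard expansion $R=1-1/(2z)+O(z^{-2})$, which is valid for $|\arg z|\le\pi/4$ and may therefore be differentiated.
\end{proof}

Let $\HH=\{\zeta\in\mathbb C:\re\zeta>0\}$. Define
$$\tilde M_i=\begin{pmatrix}r_i\zeta_i&1\\1&\zeta_i/r_i\end{pmatrix}\quad\text{if }\chi_i=1,\qquad \tilde M_i=e^{x_i}M_i\quad\text{if }\chi_i=0 .$$
For $\zeta_i=R(z_i)$, the matrix $M_i$ is a scalar multiple of $\tilde M_i$. The second lemma is a half-plane property in the spirit of Heilmann and Lieb (1972).

\begin{lemma}\label{half}
If all $\zeta_i\in\HH$, then $(a,b)={\bf e}^\top\tilde M_1\cdots\tilde M_n$ satisfies $a+b\ne0$ and $|a-b|\le|a+b|$.
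\end{lemma}
\begin{proof}
It suffices to show by induction that $(a,b)\neq(0,0)$ and $\re(a\bar b)\ge0$. A factor with $\chi_i=1$ sends $(a,b)$ to $(a',b')$, where
$$\re(a'\overline{b'})=(r_i|a|^2+|b|^2/r_i)\re\zeta_i+(1+|\zeta_i|^2)\re(a\bar b)>0 .$$
In particular both coordinates are then nonzero, as they are at the start. Consecutive factors with $\chi_i=0$ all project on the same coordinate, so they leave a nonzero vector with $a\bar b=0$.
\end{proof}

Call a function $g$ of $\lambda>0$ {\it tame} if $|(\lambda\,\de/\de\lambda)^kg|\le C$ for $k=1,2,3$ and all $\lambda$. For a block $A$ of consecutive indices, let $\ell_A$ be defined by \eqref{L} with the product restricted to $A$.

\begin{lemma}\label{split}
For adjacent blocks $A$ and $A'$, the function $\ell_{A\cup A'}-\ell_A-\ell_{A'}$ is tame. So is $\ell_{\{i\}}+\lambda d_i$. Moreover,
\begin{equation}\label{third}
\lambda|\ell'(\lambda)+D|\le Cm,\qquad \lambda^3|\ell'''(\lambda)|\le Cm .
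\end{equation}
\end{lemma}
\begin{proof}
Suppose that $F$ is holomorphic on $\HH$, positive on $(0,\infty)$, and $\re F\ge0$. Then $F$ has no zeros, and $\log F(e^\theta)$ has imaginary part bounded by $\pi/2$ in the strip $|{\rm Im}\,\theta|<\pi/2$. By the interior derivative estimates for harmonic functions, $\log F$ is tame.

The zeros of $I_0$ are $\pm{\rm i}\mu_k$ with $\mu_k$ real, and $R(z)=\sum_k\{(z-{\rm i}\mu_k)^{-1}+(z+{\rm i}\mu_k)^{-1}\}$. Hence $R$ maps $\HH$ into $\HH$. Let $(a,b)={\bf e}^\top\prod_AM_i$ and $(a',b')^\top=\prod_{A'}M_i\,{\bf e}$. Then
$$\exp(\ell_{A\cup A'}-\ell_A-\ell_{A'})=1+\frac{a-b}{a+b}\cdot\frac{a'-b'}{a'+b'} .$$
The matrices are symmetric, so Lemma \ref{half} applies to both fractions. The right side therefore has nonnegative real part for $\lambda\in\HH$, which proves the first claim. It is constant if $\chi_i=0$ on both sides of the junction.

If $\chi_i=0$, then $\ell_{\{i\}}+\lambda d_i$ is constant. Otherwise it equals, up to a constant,
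$$\log\{z_ie^{-z_i}I_0(z_i)\}+\log\{1+R(z_i)/c_i\}.$$
The second term is tame by the first paragraph. The first is tame by Cauchy's estimates, because its derivative in $\log z$ is $1+z(R(z)-1)$, which is bounded for $|\arg z|\le\pi/4$. Splitting off one index at a time, we write $\ell+\lambda D$ as a constant plus at most $3m$ tame functions. This gives \eqref{third}.
\end{proof}

\begin{theorem}\label{concave}
For every grid, every sample and every $\lambda>0$,
\begin{equation}\label{curv}
\frac m4\le-\lambda^2\ell''(\lambda)\le2m,\qquad \frac m{4\lambda}\le\ell'(\lambda)+D\le\frac{2m}\lambda .
\end{equation}
In particular $K/4\le J\le2K$. If $m\ge1$, the likelihood has a unique stationary point $\hat\lambda_n$. It is the global maximum and lies in $[m/(4D),2m/D]$.
\end{theorem}
\begin{proof}
In this proof the indices run over $\{i:\chi_i=1\}$, and a star denotes conditioning on the sample. Let $\epsilon_i=\I_{\{\sigma_{i-1}=\sigma_i\}}$ and $p_i=P^*(\epsilon_i=1)$. By \eqref{M}, $L$ is a sum over $(\sigma_0,\dots,\sigma_n)$ of nonnegative multiples of $e^{-\lambda T}\prod_iz_iI_{\epsilon_i}(z_i)$, with coefficients free of $\lambda$. We differentiate twice, as in Louis (1982), and apply Lemma \ref{bessel} at $z=z_i$:
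\begin{equation}\label{louis}
-\lambda^2\ell''=\sum_i\{(1-p_i)(1-B_i)+p_i(B_i+\delta_i+\delta_i^2)\}-\V^*\Big(\sum_i\delta_i\epsilon_i\Big).
\end{equation}
This is at most $2m$. For the lower bound we first prove that
\begin{equation}\label{cov}
\sum_{j\ne i}|{\rm Cov}^*(\epsilon_i,\epsilon_j)|\le p_i(1-p_i).
\end{equation}
The passage from a zero-free region to such a bound is due to Alimohammadi {\it et al.} (2021).

We may assume $0<p_i<1$. Write ${\bf e}^\top\tilde M_1\cdots\tilde M_n{\bf e}=Z_0+\zeta_iZ_1$, where $Z_0,Z_1$ do not involve $\zeta_i$. For $j\neq i$ choose signs $\nu_j=\pm1$ and substitute $\zeta_j=R(z_j)w^{\nu_j}$, with $w\in\HH$. By Lemma \ref{half}, the meromorphic function $F(w)=Z_0/Z_1$ takes no value in $-\HH$. Since $F(1)>0$, the open mapping theorem shows that $F$ maps $\HH$ into $\HH$. The Schwarz--Pick lemma then gives
$$1\ge\frac{|F'(1)|}{F(1)}=\Big|\sum_{j\ne i}\nu_j\{P^*(\epsilon_j=1\mid\epsilon_i=0)-P^*(\epsilon_j=1\mid\epsilon_i=1)\}\Big| .$$
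A suitable choice of the signs yields \eqref{cov}. Using $2\delta_i\delta_j\le\delta_i^2+\delta_j^2$, we deduce
\begin{equation}\label{var}
\V^*\Big(\sum_i\delta_i\epsilon_i\Big)\le2\sum_i\delta_i^2p_i(1-p_i).
\end{equation}
As $\delta_i\ge\delta_i^2$, the right side of \eqref{louis} is at least
$$\sum_i\{(1-p_i)(1-B_i)+p_iB_i+2\delta_i^2p_i^2\}.$$
A term with $1/4\le B_i\le3/4$ is at least $1/4$. If $B_i<1/4$, then $2\delta_i^2>1$, and the term is at least $\frac34(1-p_i)+p_i^2>1/4$. This proves the first part of \eqref{curv}. By \eqref{third}, $\ell'(\lambda)\to-D$ as $\lambda\to\infty$, so integration over $[\lambda,\infty)$ gives the second part. The other statements follow at once.
\end{proof}

\begin{remark}
If $m=0$, then $\ell'=-T$ and we put $\hat\lambda_n=0$. Otherwise $\hat\lambda_n$ can be found by bisection in the explicit interval of Theorem \ref{concave}, at a cost of $O(n)$ operations per step.
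\end{remark}

\section{Previous estimators and their efficiency}\label{prev}
In this section $h_i=\Delta_n$ for all $i$. Then $J=J_n(x)$ depends only on $n$ and $x=\lambda\Delta_n$. De Gregorio and Iacus (2008) maximize $\sum_i\ell_{\{i\}}$, which ignores the dependence between the signs of the increments. Iacus and Yoshida (2009) show that two moment estimators are inefficient as $\Delta_n\to0$, and they introduce
$$\bar\lambda_n=-\frac1{\Delta_n}\log\Big(1-\frac mn\Big).$$
Their main theorem states that $\sqrt{n\Delta_n}(\bar\lambda_n-\lambda)\overset d\to N(0,\lambda)$ if $\Delta_n\to0$ and $n\Delta_n\to\infty$.

Since $m$ is binomial, for fixed $x$ the limit variance of $\sqrt n(\bar\lambda_n/\lambda-1)$ is $(e^x-1)/x^2$. If $ne^{-x}\to0$, then $\bar\lambda_n=\infty$ with probability tending to one. We now compare this with the information in the sample.

\begin{theorem}\label{info}
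There is a function $\iota$ such that $|J_n(x)-n\iota(x)|\le C$ for all $n$ and $x$. It satisfies $\iota(x)>x^2/(e^x-1)$ for all $x>0$, and
$$\iota(x)=x+O(x^3)\quad(x\to0),\qquad \iota(x)\to\tfrac12\quad(x\to\infty).$$
\end{theorem}
\begin{proof}
Stationarity and Lemma \ref{split} give $|J_{n+n'}-J_n-J_{n'}|\le C$. The first claim follows from Fekete's lemma.

The $|s_i|$ are independent and $|s_1|$ is sufficient when $n=1$, so $J_n\ge nJ_1$. The information in $\chi_1$ is $x^2/(e^x-1)$. It equals $J_1$ only if the score for $n=1$ is a function of $\chi_1$. On $\{\chi_1=1\}$ that score is
$$1-x+\frac{zI_1(z)+xI_1'(z)}{I_0(z)+xI_1(z)/z},\qquad z=z_1 .$$
This expression is analytic and unbounded on $0<z<\infty$, so it is not constant on $(0,x)$. Hence $\iota\geq J_1>x^2/(e^x-1)$.

By \eqref{score}, $0\le nx-J_n\le\V\{N(T)-\sum_i\hat N_i\}$ for any statistics $\hat N_i$. Take $\hat N_i=\chi_i(1+\I_{\{s_{i-1}s_{i+1}=1\}})$ for $1<i<n$, and $\hat N_i=\chi_i$ for $i=1,n$. The errors $N_i-\hat N_i$ are $2$-dependent, and for $1<i<n$ they vanish unless $N_{i-1}+N_i+N_{i+1}\ge3$. Therefore
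\begin{equation}\label{smallx}
0\le nx-J_n(x)\le C(nx^3+x^2),\qquad x\le1 .
\end{equation}

Finally, \eqref{louis}, \eqref{var} and Lemma \ref{bessel} give $|J_n/n-1/2|\le\E g(z_1)$ for a bounded function $g$ that vanishes at infinity. By \eqref{mom}, $z_1\to\infty$ in probability as $x\to\infty$.
\end{proof}

\begin{remark}
The ratio of the variance of $\bar\lambda_n$ to the optimal one is $\iota(x)(e^x-1)/x^2$. It exceeds one for every fixed step. It equals $1+x/2+O(x^2)$ for small $x$ and is asymptotic to $e^x/(2x^2)$ for large $x$.
\end{remark}

\section{An efficient estimator on every grid}\label{eff}
Let $\Phi$ be the distribution function of a standard normal variable $\mathcal N$. By a loss function we mean a continuous even function $w\ge0$ that is nondecreasing on $[0,\infty)$ and grows at most polynomially.

\begin{theorem}\label{main}
{\rm(i)} For every grid and every $\lambda>0$,
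\begin{equation}\label{BE}
\sup_{u\in\mathbb R}\Big|P_\lambda\Big\{\sqrt J\Big(\frac{\hat\lambda_n}\lambda-1\Big)\le u\Big\}-\Phi(u)\Big|\le\frac C{\sqrt K}.
\end{equation}
Moreover $\E_\lambda|\sqrt J(\hat\lambda_n/\lambda-1)|^p\le C_p$ for every integer $p\ge1$ such that $K\ge32p$.

{\rm(ii)} Let a sequence of grids satisfy
\begin{equation}\label{cond}
\sum_{i=1}^n\min(h_i,1)\to\infty .
\end{equation}
Fix $\lambda_0>0$ and put $\varphi_n=\lambda_0/\sqrt{J(\lambda_0)}$. Then the model is locally asymptotically normal: under $\lambda_0$, for every $u$,
\begin{equation}\label{LAN}
\ell(\lambda_0+u\varphi_n)-\ell(\lambda_0)=uS_n-\tfrac12u^2+o_p(1),\qquad S_n\overset d\to N(0,1).
\end{equation}
For every loss function $w$ and all estimators $\lambda_n^*$,
\begin{equation}\label{LAM}
\lim_{b\to\infty}\liminf_{n\to\infty}\sup_{|\lambda-\lambda_0|\le b\varphi_n}\E_\lambda\,w\Big(\frac{\lambda_n^*-\lambda}{\varphi_n}\Big)\ge\E\,w(\mathcal N).
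\end{equation}
The estimator $\hat\lambda_n$ is consistent, asymptotically normal, and attains equality in \eqref{LAM}.

{\rm(iii)} If \eqref{cond} fails, then for every $\lambda_0$ no estimator is consistent at both $\lambda_0$ and $2\lambda_0$.
\end{theorem}

We prove the theorem by studying the decreasing function
$$U(a)=\lambda\,\ell'(\lambda(1+a))$$
under $P_\lambda$, as a functional of the independent variables $\xi_i$. Let $\xi'$ be an independent copy of $\xi$, with associated variables $\chi_i'$ and $d_i'$. Write $\nabla_iF=F(\xi)-F(\xi^{(i)})$, where $\xi^{(i)}$ is $\xi$ with $\xi_i$ replaced by $\xi_i'$.

\begin{lemma}\label{diff}
Let $\kappa_i=(1+\lambda d_i+\lambda d_i')\I_{\{\chi_i+\chi_i'>0\}}$. Then $\E\kappa_i^p\le C_pk_i$. There is an absolute $\rho<1$ such that, for $|a|\le1/2$ and $i\ne j$,
$$|\nabla_iU(a)|+|\nabla_iU'(a)|\le C\kappa_i,\qquad \|\nabla_i\nabla_jU(a)\|_4\le C\min(k_i,k_j)^{1/4}\rho^{|i-j|}.$$
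\end{lemma}
\begin{proof}
If $x_i\le1$, then $\kappa_i\le3$ and $P(\kappa_i\ne0)\le2k_i$. If $x_i>1$, then $k_i>1/2$, and $\lambda d_i\le x_is_i^2$ has bounded moments by \eqref{mom}. This proves the moment bound.

Split $\ell$ into the blocks before $i$, at $i$ and after $i$. Replacing $\xi_i$ can only reverse all the signs in the last block, which does not affect its likelihood. By Lemma \ref{split}, $\nabla_i\ell(\lambda')+\lambda'(d_i-d_i')$ is a tame function of $\lambda'$. Also $\nabla_i\ell=0$ if $\chi_i=\chi_i'=0$. This proves the bound on first differences.

Let $i<j$ and $\Psi=\nabla_i\nabla_j\ell$. Splitting $\ell$ between $i$ and $i+1$ shows that $\Psi$ is tame. Choose the overall sign of the sample so that $\sigma_i=1$. Then $L={\bf a}G{\bf b}$, where $G=M_{i+1}\cdots M_{j-1}$ depends on neither $\xi_i$ nor $\xi_j$, the nonnegative row vector $\bf a$ does not depend on $\xi_j$, and the nonnegative column vector $\bf b$ does not depend on $\xi_i$. With primes for the resampled vectors,
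$$\Psi=\log\frac{({\bf a}G{\bf b})({\bf a}'G{\bf b}')}{({\bf a}'G{\bf b})({\bf a}G{\bf b}')}.$$
If $\chi_l=0$ for some $i<l<j$, then $G$ has rank one and $\Psi=0$. If $G$ has positive entries, then $\tanh(|\Psi|/4)$ is at most the contraction coefficient
$$\tanh\Big(\frac14\Big|\log\frac{G_{11}G_{22}}{G_{12}G_{21}}\Big|\Big).$$
This coefficient is submultiplicative (Birkhoff, 1957). For $M_l$ it equals $q(z_l)$, where $q=(1-R)/(1+R)$ is decreasing. In all cases, for $\lambda'\ge\lambda/2$,
$$\tanh(|\Psi(\lambda')|/4)\le\Pi:=\prod_{i<l<j}\chi_l\,q(z_l/2).$$
If $\Pi\le1/2$, then $|\Psi|\le5\Pi$ on this range. Taylor's formula in $\log\lambda'$, with step $\sqrt\Pi$, and tameness give $|\lambda'\Psi'(\lambda')|\le C\sqrt\Pi$. If $\Pi>1/2$, this bound follows from tameness alone. Hence
$$|\nabla_i\nabla_jU(a)|\le C\sqrt\Pi\;\I_{\{\chi_i+\chi_i'>0\}}\I_{\{\chi_j+\chi_j'>0\}} .$$
The factors of $\Pi$ and the two indicators are independent. It remains to see that each factor of $\Pi$ has mean bounded away from one. If $x_l\le4$, it vanishes with probability at least $e^{-4}$. If $x_l>4$, then $P(s_l^2\le1/2)\ge1/2$ by \eqref{mom}, and on this event the factor is at most $q(1)<1$.
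\end{proof}

\begin{lemma}\label{stein}
Let $|a|\le1/2$, $b^2=\V\,U(a)>0$ and $W=\{U(a)-\E U(a)\}/b$. Then $\sup_u|P(W\le u)-\Phi(u)|\le C\sqrt K/b^2$.
\end{lemma}
\begin{proof}
We use the form of Stein's method developed by Chatterjee (2008) and Shao and Zhang (2019, 2025). Inequality \eqref{SZ} is essentially theirs, and we include its short derivation.

Let $f$ be the bounded solution of $f'(y)-yf(y)=\I_{\{y\le u\}}-\Phi(u)$. Then $|f'|\le1$, $|yf(y)|\le1$ and $yf(y)$ is increasing (Chen {\it et al.}, 2011, Lemma 2.3). Put $g(y)=yf(y)+\I_{\{y>u\}}$ and $A_i=\E(\nabla_iW\mid\xi_1,\dots,\xi_i,\xi_i')$. We have $W=\sum_i\E(A_i\mid\xi)$. Exchanging $\xi_i$ and $\xi_i'$ changes the signs of $A_i$ and $\nabla_iW$, so
$$\E Wf(W)=\tfrac12\sum_i\E\{A_i\nabla_if(W)\}.$$
Since $|f'(y)-f'(y')|\le|g(y)-g(y')|$ and $g$ is increasing,
$$|\nabla_if(W)-f'(W)\nabla_iW|\le\nabla_iW\,\nabla_ig(W).$$
By the same exchange, $\E\{|A_i|\nabla_iW\,\nabla_ig(W)\}=2\E\{|A_i|\nabla_iW\,g(W)\}$. As $|g|\le2$,
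\begin{equation}\label{SZ}
|P(W\le u)-\Phi(u)|\le\E\Big|1-\tfrac12\sum_iA_i\nabla_iW\Big|+2\,\E\Big|\sum_i|A_i|\nabla_iW\Big| .
\end{equation}
Both variables inside the outer absolute values have mean zero.

Now resample the pair $(\xi_j,\xi_j')$. By Lemma \ref{diff} and the inequalities of Jensen and H\"older, the $i$-th term of either sum changes by at most $Cb^{-2}(k_ik_j)^{1/4}\rho^{|i-j|}$ in $L^2$. This includes the case $i=j$. The Efron--Stein inequality bounds the variance of either sum by
$$\frac C{b^4}\sum_j\Big(\sum_i(k_ik_j)^{1/4}\rho^{|i-j|}\Big)^2\le\frac C{b^4}\sum_{i,j}(k_i+k_j)\rho^{|i-j|}\le\frac{CK}{b^4}.$$
The lemma follows from \eqref{SZ}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) We have $\E U(0)=0$ and $\V\,U(0)=-\E U'(0)=J$. For $|a|\le1/2$, \eqref{third}, Lemma \ref{diff} and the Efron--Stein inequality give
\begin{equation}\label{Ub}
|U''(a)|\le Cm,\qquad \V\,U'(a)\le CK .
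\end{equation}
Since $K\le4J$, it follows that
$$|\E U(a)+Ja|\le CJa^2,\qquad |\{\V\,U(a)\}^{1/2}-\sqrt J|\le C\sqrt J\,|a| .$$
So there is an absolute $a_0>0$ such that, for $|a|\le a_0$, we have $\V\,U(a)\ge J/2$ and
$$-\frac{\E U(a)}{\{\V\,U(a)\}^{1/2}}=a\sqrt J(1+\varepsilon),\qquad |\varepsilon|\le C|a|\le\tfrac12 .$$
By Theorem \ref{concave}, $\hat\lambda_n\le\lambda(1+a)$ if and only if $U(a)\le0$. Take $a=u/\sqrt J$ with $|u|\le a_0\sqrt J$. By Lemma \ref{stein}, the probability in \eqref{BE} is within $C/\sqrt K$ of $\Phi(u(1+\varepsilon))$. Also
$$|\Phi(u(1+\varepsilon))-\Phi(u)|\le Cu^2e^{-u^2/8}/\sqrt J\le C/\sqrt K .$$
For larger $|u|$, \eqref{BE} follows by monotonicity, because $\Phi(-a_0\sqrt J)\le C/\sqrt K$.

We turn to the moments. If $m\ge1$, Theorem \ref{concave} gives $|\ell'(\lambda)|\ge\frac m4|1/\lambda-1/\hat\lambda_n|$ and $m/\hat\lambda_n\ge D/2$. Thus
\begin{equation}\label{dev}
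|\hat\lambda_n/\lambda-1|\le8|U(0)|/(\lambda D),
\end{equation}
which is also true if $m=0$. The martingale differences $\E(\nabla_iU(0)\mid\xi_1,\dots,\xi_i)$ sum to $U(0)$ and are bounded by $C\E(\kappa_i\mid\xi_i)$. Rosenthal's inequality gives $\E U(0)^{2p}\le C_pK^p$ for $K\ge1$.

For $t>0$, \eqref{curv} shows that the likelihood ratio $L(\lambda(1+t))/L(\lambda)$ is at least $(1+t)^{m/4}e^{-t\lambda D}$. This ratio has mean one. On the other hand $\lambda D\ge\sum_i(1-\chi_i)x_i\ge K-m$. We use the first fact on $\{m\ge K/2\}$ and the second on its complement, and obtain
$$\E e^{-t\lambda D}\le(1+t)^{-K/8}+e^{-tK/2}\le2(1+t)^{-K/8}.$$
Multiply by $t^{2p-1}/(2p-1)!$ and integrate over $t$. For $K\ge32p$ this gives
$$\E(\lambda D)^{-2p}\le2\prod_{j=1}^{2p}(K/8-j)^{-1}\le2(16/K)^{2p}.$$
The moment bound follows from \eqref{dev} by the Cauchy--Schwarz inequality.

(ii) For each fixed $\lambda$, condition \eqref{cond} is equivalent to $K\to\infty$. At $\lambda=\lambda_0$ and with $a=u/\sqrt J$, the left side of \eqref{LAN} is $aU(0)+\frac12a^2U'(0)+O(|a|^3m)$. So \eqref{Ub} and Lemma \ref{stein} give \eqref{LAN} with $S_n=U(0)/\sqrt J$. That \eqref{LAN} implies \eqref{LAM} is the H\'ajek--Le Cam theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5).

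By \eqref{Ub},
$$\lambda J'(\lambda)=-\E\{2U'(0)+U''(0)\}-{\rm Cov}\{U'(0),U(0)\}$$
is at most $CJ$ in absolute value. Hence $J(\lambda)/J(\lambda_0)\to1$ uniformly on the neighbourhoods in \eqref{LAM}. Part (i) then gives convergence in law and uniform integrability, uniformly on these neighbourhoods. So $\hat\lambda_n$ attains equality.

(iii) By \eqref{curv}, $-U'(a)\le2m$ for $a\ge0$. The Kullback--Leibler divergence between the laws of the sample under $\lambda_0$ and $2\lambda_0$ is therefore $-\int_0^1\E U(a)\,\de a\le K$. If \eqref{cond} fails, it is bounded along a subsequence. A consistent estimator would separate the two laws and force the divergence to infinity.
\end{proof}

\begin{remark}
For equal steps with $\Delta_n\to0$ and $n\Delta_n\to\infty$, \eqref{smallx} gives $J\sim\lambda n\Delta_n$, and we recover the limit law of Iacus and Yoshida (2009). For $\Delta_n\to\infty$, at any speed, $\sqrt n(\hat\lambda_n-\lambda)\overset d\to N(0,2\lambda^2)$.
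\end{remark}

\begin{remark}
The order $K^{-1/2}$ in \eqref{BE} cannot be improved. Fix $T$ with $\lambda T\ge1$ and let the mesh tend to zero, so that $m\to N(T)$ in $L^2$. By \eqref{score}, $J$ tends to $\lambda T$, as does $K$. The laws of $N$ on $[0,T]$ are equivalent, so also $\lambda'\ell'(\lambda')\to N(T)-\lambda'T$ in probability for each $\lambda'$. Concavity gives $\hat\lambda_n\to N(T)/T$. This limit has an atom of mass of order $(\lambda T)^{-1/2}$.
\end{remark}

\section{An efficient estimator when the speed is unknown}\label{speed}
We return to equal steps $\Delta_n$, and now $v$ is unknown. As Iacus and Yoshida (2009) observe, an interval without reversals reveals $v$. For large steps there is no such interval, and the variance of the increments determines only $v^2/\lambda$ to first order. We then use their kurtosis and their first autocorrelation. Let
$$\Gamma_n=3+2\,\frac{\sum_{i\ge2}\eta_{i-1}\eta_i}{\sum_i\eta_i^2}-\frac{n\sum_i\eta_i^4}{(\sum_i\eta_i^2)^2},\qquad
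\check\lambda_n=\frac1{\Delta_n}\Big(\frac12+\frac{7+\sqrt{49-36\Gamma_n}}{4\Gamma_n}\Big),$$
with $\check\lambda_n=1$ if $\Gamma_n\notin(0,1)$.

If $\max_i|\eta_i|$ is attained at least twice, let $\tilde\lambda_n$ be the estimator $\hat\lambda_n$ computed with $\max_i|\eta_i|/\Delta_n$ in place of $v$. Otherwise let $\tilde\lambda_n=\check\lambda_n$.

\begin{theorem}\label{unknown}
Let $(\lambda_0,v_0)$ be the true parameter.

{\rm(i)} If $ne^{-\lambda_0\Delta_n}\to\infty$, then $P(\tilde\lambda_n=\hat\lambda_n)\to1$.

{\rm(ii)} If $ne^{-\lambda_0\Delta_n}\to0$ and $\varphi_n:=\Delta_n/\sqrt n\to0$, then
$$\frac{\sqrt n}{\Delta_n}(\tilde\lambda_n-\lambda_0)\overset d\to N\Big(0,\frac{16}7\lambda_0^4\Big).$$
For every bounded loss function $w$ and all estimators $\lambda_n^*$,
$$\lim_{b\to\infty}\liminf_{n\to\infty}\sup_{|\lambda-\lambda_0|+|v-v_0|\le b\varphi_n}\E_{\lambda,v}\,w\Big(\frac{\lambda_n^*-\lambda}{\varphi_n}\Big)\ge\E\,w\Big(\frac{4\lambda_0^2}{\sqrt7}\,\mathcal N\Big),$$
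and $\tilde\lambda_n$ attains equality.

{\rm(iii)} An estimator of $\lambda$ that is consistent for all $(\lambda,v)$ exists if and only if $n\Delta_n\to\infty$ and $\Delta_n/\sqrt n\to0$. In that case $\tilde\lambda_n$ is one.
\end{theorem}

The lower bounds rest on an expansion in $1/(\lambda\Delta_n)$. Fix $\vartheta\in\{0,1\}$ and let $\omega(t)=t-\vartheta t^2/2$. Let $Q_t$ be the joint law of the variables $u_i=s_i/\sqrt{\omega(t)}$, $1\le i\le n$, when $\lambda\Delta_n=1/t$. Along a curve on which $v^2\omega(t)$ is constant, the $u_i$ are a fixed multiple of the data $\eta_i$.

\begin{lemma}\label{lan2}
Let $\tau=\tau_n$ satisfy $ne^{-1/\tau}\to0$. Let $\tau'=\tau+g_n/\sqrt n\in[\tau/2,2\tau]$, with $g_n\to g\in\mathbb R$. Then, under $Q_\tau$,
$$\log\frac{\de Q_{\tau'}}{\de Q_\tau}=gS_n-\frac{g^2}2\mathcal I+o_p(1),\qquad S_n\overset d\to N(0,\mathcal I),\qquad \mathcal I=\frac7{16}+\frac{1-\vartheta}8 .$$
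Here $S_n$ does not depend on $g$, and the ratio is that of the absolutely continuous part.
\end{lemma}
\begin{proof}
Let $t$ range between $\tau$ and $\tau'$. We regard $x=1/t$, $s=u\sqrt{\omega(t)}$, $c=\sqrt{1-s^2}$ and $z=c/t$ as functions of $(t,u)$, and write $\partial$ for the derivative in $t$ at fixed $u$.

{\it Step 1: truncation.} The support of $Q_t$ depends on $t$, so we first remove its edge. Let $b_n^2=(1-\tau^2)/\omega(\tau)$ if $1/\tau\le\log^3n$, and $b_n=\log n$ otherwise. For large $n$ and uniformly in $t$,
\begin{equation}\label{trunc}
b_n\le\log^2n,\qquad z\ge\tfrac12\ \text{ for }|u|\le b_n,\qquad nQ_t(|u_1|>b_n)\to0 .
\end{equation}
In the second case this follows from \eqref{mom} and from $s^2\le2/\log n$ for $|u|\le b_n$. In the first case $t-\tau=o(\tau^3)$. Hence $1/t-1/\tau\to0$, and $z\to1$ at $u=b_n$. The set $\{s:0<z\le2\}$ has length at most $8/x^2$, and on it the density of $s_1$ is at most $Cx^2e^{-x}$ by \eqref{M}. Adding the atoms, we get $Q_t(|u_1|>b_n)\le Ce^{-x}$, and \eqref{trunc} follows.

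Put $\Omega_i=\{|u_1|,\dots,|u_i|\le b_n\}$, so that $Q_\tau(\Omega_n)\to1$.

{\it Step 2: the conditional score.} Let $\mathcal F_i$ be generated by $u_1,\dots,u_i$. On $\Omega_i$, write $\tanh\beta_i$ for the conditional mean of $\sigma_i$ given $\mathcal F_i$ at parameter $t$, with $\beta_0=0$. Define
$$f=\sqrt\omega\,\frac{xe^{-x}}2\Big\{I_0(z)+\frac{I_1(z)}c\Big\},\qquad \gamma=\frac{sR(z)}{c+R(z)},\qquad \alpha=\tfrac12\,{\rm artanh}\,s,$$
and $q=q(z)$ as in the proof of Lemma \ref{diff}. A subscript $i$ means evaluation at $u_i$. By \eqref{M} and Bayes' formula, the conditional density $\pi_i(t)$ of $u_i$ given $\mathcal F_{i-1}$ and the filter satisfy
\begin{equation}\label{filter}
\pi_i=f_i\,(1+\gamma_i\tanh\beta_{i-1}),\qquad \tanh(\beta_i-\alpha_i)=-q_i\tanh(\beta_{i-1}+\alpha_i).
\end{equation}

We write $\OO(\tau^a)$ for a quantity bounded on $\Omega_i$, uniformly in $t$, by $\tau^a\Xi_{n,i}$. Here $\Xi_{n,i}$ is at most a fixed power of $\log n$, and each of its moments under $Q_\tau$ is bounded uniformly in $n$ and $i$. By \eqref{mom} and \eqref{trunc}, every polynomial in $u_i$ is $\OO(1)$. Let $H_2=u^2-1$ and $H_4=u^4-6u^2+3$. We claim that
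\begin{equation}\label{exp}
\begin{gathered}
\partial\log f=-\tfrac18H_4-\tfrac{1-\vartheta}4H_2+\OO(\tau),\\
\alpha,\ \gamma=\tfrac12u\sqrt t+\OO(\tau^{3/2}),\qquad \partial\alpha,\ \partial\gamma=\frac u{4\sqrt t}+\OO(\tau^{1/2}),\\
q=\OO(\tau),\qquad \partial q=\OO(1),\qquad (1-|\gamma|)^{-1}=\OO(1).
\end{gathered}
\end{equation}
The standard expansion of the Bessel functions reads $I_\nu(z)=e^z(2\pi z)^{-1/2}P_\nu(1/z)$. Here $P_\nu$ is smooth and positive on $[0,2]$, with $P_\nu(0)=1$, $P_0'(0)=1/8$ and $P_1'(0)=-3/8$. Thus
$$f=\sqrt{\frac{1-\vartheta t/2}{2\pi c}}\,\exp\Big\{-\frac{(1-\vartheta t/2)u^2}{1+c}\Big\}\,\frac{P_0(t/c)+P_1(t/c)/c}2 .$$

Suppose first that $\tau u^2\le1/4$. Then $c^2\ge1/2$ for $0\le t\le2\tau$. On this interval $\log f$, $\alpha/\sqrt t$, $\gamma/\sqrt t$ and $q$ are smooth in $t$, and their first two derivatives are bounded by polynomials in $|u|$. At $t=0$ the last three equal $u/2$, $u/2$ and $0$, while
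$$\partial\log f=\frac{u^2-\vartheta}4+\Big(\frac{\vartheta u^2}4-\frac{u^4}8\Big)+\Big(\frac{u^2}4-\frac18\Big).$$
Taylor's formula gives \eqref{exp}. Suppose instead that $\tau u^2>1/4$ and $|u|\le b_n$. Then $c\ge t/2$ and $1-|\gamma|\ge c/2$. Every quantity in \eqref{exp} is therefore bounded by a polynomial in $|u|$ and $1/\tau$. Since $1/\tau<4u^2$, \eqref{exp} holds again.

By \eqref{trunc}, $q_i\le q(1/2)<1$ on $\Omega_i$. The recursion in \eqref{filter} then gives
$$
\begin{aligned}
|\beta_i-\alpha_i|&\le q_i|\beta_{i-1}+\alpha_i|,\\
|\partial\beta_i-\partial\alpha_i|&\le q_i|\partial\beta_{i-1}+\partial\alpha_i|+C|\partial q_i|\,|\beta_{i-1}+\alpha_i| .
\end{aligned}
$$
Summing geometric series, we find $\beta_i=\OO(\tau^{1/2})$ and $\partial\beta_i=\OO(\tau^{-1/2})$. We insert these bounds in the same inequalities and use $q_i=\OO(\tau)$. This gives $\beta_i=\alpha_i+\OO(\tau^{3/2})$ and $\partial\beta_i=\partial\alpha_i+\OO(\tau^{1/2})$. Consequently, with $u_0=0$,
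\begin{equation}\label{psi}
\partial\log\pi_i=\psi_i+\OO(\tau),\qquad \psi_i=\tfrac14u_{i-1}u_i-\tfrac18H_4(u_i)-\tfrac{1-\vartheta}4H_2(u_i).
\end{equation}

{\it Step 3: the limit.} The variable $\sigma_{i-1}u_i$ is independent of $(\mathcal F_{i-1},\sigma_{i-1})$. The density $f(1+\gamma)$ of its continuous part tends to the standard normal density, and its moments are bounded by \eqref{mom}. Hence each conditional moment of $u_i$ given $\mathcal F_{i-1}$ tends uniformly to the corresponding moment of $\mathcal N$. In particular
$$\V(\psi_i\mid\mathcal F_{i-1})=\tfrac1{16}u_{i-1}^2+\tfrac38+\tfrac{1-\vartheta}8+o(1)(1+u_{i-1}^2).$$
The martingale central limit theorem, with Lyapunov's condition, gives
$$S_n:=n^{-1/2}\sum_i\{\psi_i-\E(\psi_i\mid\mathcal F_{i-1})\}\overset d\to N(0,\mathcal I).$$
Also $n^{-1}\sum_i\psi_i^2\to\mathcal I$ in probability, because $\psi_i$ depends only on $(\xi_{i-1},\xi_i)$.

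Let $W_i=\{\pi_i(\tau')/\pi_i(\tau)-1\}\I_{\Omega_i}$. Integrating \eqref{psi} in $t$ shows that $\max_i|W_i|\to0$ and $\sum_i\E(W_i-g\psi_i/\sqrt n)^2\to0$. Since $f$ is even and $\gamma$ is odd in $u$,
$$|\E(W_i\mid\mathcal F_{i-1})|\le|Q_{\tau'}(|u_1|\le b_n)-Q_\tau(|u_1|\le b_n)|=o(1/n).$$
It follows that $\sum_iW_i=gS_n+o_p(1)$ and $\sum_iW_i^2=g^2\mathcal I+o_p(1)$. On $\Omega_n$ the log-likelihood ratio is $\sum_i\log(1+W_i)$, and expanding the logarithm completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{unknown}]
(i) The $|\eta_i|$ are independent, and their only atom is at the maximal value $v\Delta_n$. Almost surely, therefore, $\tilde\lambda_n=\hat\lambda_n$ if $n-m\ge2$ and $\tilde\lambda_n=\check\lambda_n$ otherwise. The variable $n-m$ is binomial with mean $ne^{-\lambda_0\Delta_n}$, which proves (i).

(ii) Consider any sequence of parameters for which $\tau=1/(\lambda\Delta_n)$ satisfies
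\begin{equation}\label{range}
ne^{-1/\tau}=O(1),\qquad \sqrt n\,\tau\to\infty .
\end{equation}
Integrating the product formula that precedes \eqref{mom} gives, up to errors $O(\tau^2e^{-2/\tau})$,
$$\E s_1^2=\tau-\tfrac12\tau^2,\qquad \E s_1s_2=\tfrac14\tau^2,\qquad \E s_1^4=3\tau^2-6\tau^3+\tfrac92\tau^4 .$$
(For the fourth moment see also Iacus and Yoshida, 2009, Remark 2.2.) The population value of $\Gamma_n$ is thus $\Gamma(\tau)+o(n^{-1/2})$, where
$$\Gamma(\tau)=\frac{14\tau-16\tau^2}{(2-\tau)^2},\qquad \Gamma'(0)=\frac72 .$$
The vectors $(u_i^2,u_i^4,u_{i-1}u_i)$ are $1$-dependent. By Step 3 above, whose moment statement needs only $\tau\to0$, their joint moments converge to those for independent standard normal $u_i$. We apply the central limit theorem for $1$-dependent arrays and the $\delta$-method. The linear term of $\Gamma_n$ is the centred average of $2u_{i-1}u_i-H_4(u_i)$, so
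$$\sqrt n\{\Gamma_n-\Gamma(\tau)\}\overset d\to N(0,28).$$
With probability tending to one, $\Gamma_n\in(0,1)$, and $\check\tau=1/(\check\lambda_n\Delta_n)$ is the solution near zero of $\Gamma(\check\tau)=\Gamma_n$. Hence $\sqrt n(\check\tau-\tau)\overset d\to N(0,16/7)$, and
\begin{equation}\label{check}
\sqrt n\,\tau\,(\check\lambda_n/\lambda-1)\overset d\to N(0,16/7).
\end{equation}

On the neighbourhoods in (ii), $ne^{-\lambda\Delta_n}\to0$ uniformly. Indeed, $(\lambda-\lambda_0)\Delta_n\to0$ when $\Delta_n\le\log^3n$, and for larger $\Delta_n$ the claim is clear. Thus $P(\tilde\lambda_n=\check\lambda_n)\to1$ and \eqref{check} hold along every sequence in these neighbourhoods. This gives the limit law and the limiting risk of $\tilde\lambda_n$.

For the lower bound, take $\vartheta=1$, $\tau=1/(\lambda_0\Delta_n)$ and $\tau'=\tau+g/\sqrt n$. Consider the parameters defined by $\lambda=1/(\tau'\Delta_n)$ and $v^2\omega(\tau')=v_0^2\omega(\tau)$. They satisfy $(\lambda-\lambda_0)/\varphi_n\to-\lambda_0^2g$ and $v-v_0=O(\varphi_n)$. By Lemma \ref{lan2}, this submodel is locally asymptotically normal in $g$ with information $7/16$. The H\'ajek--Le Cam theorem gives the bound.

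(iii) Assume the two conditions. Passing to subsequences, we may suppose that $ne^{-\lambda_0\Delta_n}$ tends to infinity or is bounded. In the first case, apply (i) and Theorem \ref{main}. In the second case \eqref{range} holds, so $\check\lambda_n$ and $\hat\lambda_n$ are both consistent, and $\tilde\lambda_n$ equals one of them.

Conversely, $n\Delta_n\to\infty$ is necessary by Theorem \ref{main}(iii). If $\Delta_n/\sqrt n\not\to0$, then with $\tau=1/(\lambda_0\Delta_n)$ the sequence $\sqrt n\,\tau$ has a finite limit along a subsequence. Along it, apply Lemma \ref{lan2} with $\vartheta=0$ and $\tau'=\tau/2$. By Le Cam's first lemma, the laws of the sample under $(\lambda_0,v_0)$ and $(2\lambda_0,\sqrt2\,v_0)$ are contiguous. No estimator of $\lambda$ is consistent at both points.
\end{proof}

\section{Conclusion}
When the speed is known, the exact maximum likelihood estimator solves a concave problem and is efficient for every sequence of deterministic grids that allows consistent estimation. One number, the expected count $K$ of intervals containing a reversal, controls both the information and the error of the normal approximation.

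When the speed is unknown and the steps are equal, nothing is lost if $\lambda\Delta_n-\log n\to-\infty$. If $\lambda\Delta_n-\log n\to+\infty$, the optimal rate drops to $\sqrt n/\Delta_n$, and consistency becomes impossible once $\Delta_n$ is of order $\sqrt n$. In the window where $\lambda\Delta_n-\log n$ stays bounded, we have proved consistency for unknown speed but make no claim of efficiency.

\begin{thebibliography}{99}
\bibitem{a} Alimohammadi, Y., Anari, N., Shiragur, K., Vuong, T.-D. (2021) Fractionally log-concave and sector-stable polynomials: counting planar matchings and more, arXiv:2102.02708.
\bibitem{b} B\"auerle, N., Gilitschenski, I., Hanebeck, U.D. (2014) Exact and approximate hidden Markov chain filters based on discrete observations, arXiv:1411.0849.
\bibitem{c} Bickel, P.J., Ritov, Y., Ryd\'en, T. (1998) Asymptotic normality of the maximum-likelihood estimator for general hidden Markov models, {\it Ann. Statist.}, {\bf 26}, 1614--1635.
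\bibitem{d} Birkhoff, G. (1957) Extensions of Jentzsch's theorem, {\it Trans. Amer. Math. Soc.}, {\bf 85}, 219--227.
\bibitem{e} Ceccarelli, A. {\it et al.} (2025) A likelihood-based Bayesian inference framework for the calibration of and selection between stochastic velocity-jump models, arXiv:2505.19292.
\bibitem{f} Chatterjee, S. (2008) A new method of normal approximation, {\it Ann. Probab.}, {\bf 36}, 1584--1610.
\bibitem{g} Chen, L.H.Y., Goldstein, L., Shao, Q.-M. (2011) {\it Normal Approximation by Stein's Method}, Springer.
\bibitem{h} De Gregorio, A. (2009) Parametric estimation for planar random flights, {\it Statistics}, {\bf 43}; arXiv:math/0703887.
\bibitem{i} De Gregorio, A., Iacus, S.M. (2008) Parametric estimation for the standard and geometric telegraph process observed at discrete times, {\it Stat. Inference Stoch. Process.}, {\bf 11}, 249--263.
\bibitem{j} De Gregorio, A., Iacus, S.M. (2011) Least-squares change-point estimation for the telegraph process observed at discrete times, {\it Statistics}, {\bf 45}, 349--359.
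\bibitem{k} Duval, C. (2014) When is it no longer possible to estimate a compound Poisson process?, {\it Electron. J. Stat.}, {\bf 8}, 274--301.
\bibitem{l} Duval, C., Hoffmann, M. (2011) Statistical inference across time scales, {\it Electron. J. Stat.}, {\bf 5}, 2004--2030.
\bibitem{m} Goldstein, S. (1951) On diffusion by discontinuous movements, and on the telegraph equation, {\it Quart. J. Mech. Appl. Math.}, {\bf 4}, 129--156.
\bibitem{n} Heilmann, O.J., Lieb, E.H. (1972) Theory of monomer-dimer systems, {\it Comm. Math. Phys.}, {\bf 25}, 190--232.
\bibitem{o} Iacus, S.M., Yoshida, N. (2009) Estimation for the discretely observed telegraph process, {\it Theory Probab. Math. Statist.}, {\bf 78}, 37--47. Results are numbered as in arXiv:math/0612784.
\bibitem{p} Kac, M. (1974) A stochastic model related to the telegrapher's equation, {\it Rocky Mountain J. Math.}, {\bf 4}, 497--509.
\bibitem{q} Khasminskii, R.Z., Kutoyants, Yu.A. (2018) On parameter estimation of hidden telegraph process, {\it Bernoulli}, {\bf 24}, 2064--2090.
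\bibitem{r} Louis, T.A. (1982) Finding the observed information matrix when using the EM algorithm, {\it J. Roy. Statist. Soc. B}, {\bf 44}, 226--233.
\bibitem{s} Orsingher, E. (1990) Probability law, flow function, maximum distribution of wave-governed random motions and their connections with Kirchoff's laws, {\it Stochastic Process. Appl.}, {\bf 34}, 49--66.
\bibitem{t} Shao, Q.-M., Zhang, Z.-S. (2019) Berry--Esseen bounds of normal and nonnormal approximation for unbounded exchangeable pairs, {\it Ann. Probab.}, {\bf 47}, 61--108.
\bibitem{u} Shao, Q.-M., Zhang, Z.-S. (2025) Berry--Esseen bounds for functionals of independent random variables, {\it Stochastic Process. Appl.}
\bibitem{v} van der Vaart, A.W., Wellner, J.A. (1996) {\it Weak Convergence and Empirical Processes}, Springer.
\end{thebibliography}

\end{document}
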